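\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sign}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Minimax Price of Model Selection for a Ratio of Conditional Expectations with a Denominator of Unknown Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

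\begin{document}
\maketitle

\begin{abstract}
Many heterogeneous treatment effects are identified as a ratio of two conditional expectation functions.
When the denominator is positive, candidate estimates of the ratio can be compared on held-out data without estimating the denominator.
Shinoda and Hoshino (2022) left open the case in which it changes sign.
We solve this problem by finding the smallest possible remainder in an oracle inequality with leading constant $C$, for $M$ candidates and $N$ observations.
If the sign is unknown on each of $k$ strata, the usual complexity $\log M$ is replaced by
\[
\cE(C)=\log M+\sqrt{k\log M}+\frac{k}{C\log\{e+k/(C^2\log M)\}}.
\]
The minimax remainder has order $\cE(C)/N$ for the mean squared error when the denominator is bounded away from zero and $C$ exceeds a constant.
It has order $\sqrt{\cE(C^2)/N}$ for the denominator-weighted error when the denominator may vanish and $N\geq k\log(ek)$.
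Both rates are attained by weighting the usual criterion with a random polynomial estimate of the sign.
For an arbitrary class of sign patterns and fixed $C$, choosing between two candidates is as hard as learning the sign, up to logarithmic factors.
For Sobolev denominators we find the exact rate, which moves from nearly the estimation rate to the detection rate as $C$ grows.
Finally, we apply the method to local average treatment effects under weak monotonicity.
\end{abstract}

\section{Introduction}
A ratio of conditional expectation functions (CEFR) has the form $\theta_0(x)=E[U|X=x]/E[T|X=x]$.
Conditional local average treatment effects (LATE) are of this form, and so are treatment effects recovered from datasets that record the outcome and the treatment separately \citep{yamane}.
\citet{shinoda} estimate a CEFR directly, without first estimating the denominator $\zeta_0(x)=E[T|X=x]$.
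They appeal to Vapnik's advice not to solve a harder problem on the way to an easier one.
Their cross-validation criterion follows the same advice, but it requires $\zeta_0>0$.
They point out that $\zeta_0$ takes both signs in some instrumental variable designs, and they name model selection in that case as the first of their open problems.

In this article, we determine how well this model selection problem can be solved.
Given $M$ candidates and $N$ held-out observations, we look for an estimator whose risk is at most $C$ times that of the best candidate, plus a remainder.
We call the smallest attainable remainder the \emph{price} of model selection.
In ordinary regression the price has order $\log M/N$ for every $C\geq1$ \citep{tsybakov,lecue}.
For a CEFR one can estimate the sign of $\zeta_0$ and plug it in, which adds the error of the estimated sign to the remainder.
The question is how much of this extra cost is necessary.

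Our main contribution is an answer up to constant factors, jointly in $N$, $M$, $C$ and the complexity of the denominator (Theorems \ref{th:strata} and \ref{th:smooth}).
As an illustration, suppose that there are two candidates, that $|\zeta_0|$ is bounded away from zero, and that its sign is unknown on each of $k$ strata.
If one candidate is exactly correct, consistent selection is possible if and only if $N\gg\sqrt k$.
If both may be wrong and $C$ is any sufficiently large constant, it is possible if and only if $N\gg k/\log k$.
Learning the signs requires $N\gg k$.
Thus a ratio can be validated when almost none of the signs can be learned, but the saving is only logarithmic unless $C$ is allowed to grow.
The lower bounds extend to every class of sign patterns, so that distribution-free model selection is possible exactly when this class has finite VC dimension (Theorem \ref{th:vc}).

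The study is related to three bodies of work.
The first is model selection with nuisance functions, which goes back to \citet{vanderlaan}.
The closest result we know is that of \citet{lan}.
For the conditional LATE, they obtain the remainder $\log M/N$ plus a product of the errors in preliminary estimates of $\theta_0$ and $\zeta_0$, using a pseudo-outcome that divides by the estimated denominator.
Their result does not determine how large the additional term must be.
Our procedures do not divide by an estimate of $\zeta_0$, and they place no structure on $\theta_0$.

The second is the literature on instruments whose direction depends on covariates.
\citet{sloczynski} reorders the instrument by the sign of the conditional first stage in order to estimate an average effect, and estimating a first stage on a separate sample is classical \citep{angrist}.
The simplest version of our criterion combines these two ideas.
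We show that this version is within a logarithmic factor of the optimum for all $C$ at once.

The third is the estimation of nonsmooth functionals, from which we take our two main tools: unbiased estimation of polynomials, and priors with matching moments \citep{lepski,cai,valiant,wu,han}.
A transition between testing and estimation rates is known in tolerant testing, where \citet{canonne} and \citet{kania} determine it up to logarithmic factors.
\citet{blais} prove lower bounds of order $k/\log k$ for testing membership in classes of VC dimension $k$, under a condition on the class.
The well-specified choice between $\theta_0=1$ and $\theta_0=-1$ is a regression analogue of likelihood-free hypothesis testing \citep{gerber}.
These works anticipate the shape of our trade-off.
Our problem differs in that the candidates are arbitrary functions, the output may be any function, and the ratio is an unrestricted function.
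We also determine the logarithmic factor along the whole trade-off.

The article proceeds as follows.
Section \ref{sec:criterion} defines the price and explains which risks can be validated at all.
Section \ref{sec:framework} introduces the models and the selection procedure.
Section \ref{sec:main} states the main results, Section \ref{sec:app} gives applications, and Section \ref{sec:disc} discusses limitations.
All proofs are in the Appendix.

\section{Validation Criterion for CEFR}\label{sec:criterion}
Let $\cX$ be an infinite standard Borel space and let $X$ have an unknown law $P$ on $\cX$.
Consider the model
\begin{equation}\label{eq:model}
E[U|X]=\nu_0(X)=\theta_0(X)\zeta_0(X),\qquad E[T|X]=\zeta_0(X),\qquad |U|,|T|,|\theta_0|\leq1.
\end{equation}
We observe $N$ iid copies of $(U,X)$ and, independently, $N$ iid copies of $(T,X)$.
Jointly observed data are covered in Section \ref{sec:joint}.
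We are also given a set $\cF$ of at most $M\geq2$ functions from $\cX$ to $[-1,1]$, and we write $\ell:=\log M$.
In practice these are estimates fitted on a training sample, on which we condition.

We use two risks, the mean squared error and its denominator-weighted version:
\[
L(f):=\int(f-\theta_0)^2dP,\qquad R(f):=\int|\zeta_0|(f-\theta_0)^2dP.
\]
For a family $\cP$ of laws satisfying (\ref{eq:model}) and $C\geq1$, the price of model selection is
\[
\Delta_R(\cP,C):=\sup_{|\cF|\leq M}\ \inf_{\hat f}\ \sup_{\cP}\Big\{E[R(\hat f)]-C\min_{f\in\cF}R(f)\Big\},
\]
and likewise for any other risk.
The infimum is over all estimators, which may be randomized and need not belong to $\cF$.

For any bounded weight function $W$,
\begin{equation}\label{eq:identity}
E[W(X)Tf(X)^2]-2E[W(X)Uf(X)]=\int W\zeta_0\{(f-\theta_0)^2-\theta_0^2\}dP.
\end{equation}
With $W=1$, the left side is the criterion of \citet{shinoda}; see also \citet{gneiting} on scoring a ratio of expectations.
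With $W=\sgn\zeta_0$, it equals $R(f)-R(0)$.
The next result shows that the weight $|\zeta_0|$ is forced on us, even when the sign is known.

\begin{proposition}[Necessity of the Weight]\label{pr:weight}
Let $R_\chi(f):=\int\chi(\zeta_0)(f-\theta_0)^2dP$ for a positive function $\chi$.
Let $\cP$ consist of the laws under which $\zeta_0$ takes only the values $z_1,z_2\in(0,1]$.
Then, for every $N$,
\[
\Delta_{R_\chi}(\cP,C)\geq\frac{z_1z_2}{z_1+z_2}\left\{\frac{\chi(z_1)}{z_1}-(4C-1)\frac{\chi(z_2)}{z_2}\right\}.
\]
\end{proposition}

\begin{remark}[Other Risks]\label{rm:risks}
The price can therefore vanish only if $\chi(z)/z$ varies by a bounded factor over the possible values of $\zeta_0$.
For $L$, we need a bound $|\zeta_0|\geq h>0$ and a leading constant $C\geq(1+1/h)/4$.
\citet[Remark 2.3]{shinoda} describe their criterion as preserving the ranking under $\chi(z)=z^2$.
By (\ref{eq:identity}) it ranks candidates by $R$ instead, and Proposition \ref{pr:weight} shows that no procedure can validate the $\zeta_0^2$-weighted risk over all positive denominators.
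\end{remark}

\section{General Framework for Model Selection of CEFR}\label{sec:framework}
\subsection{Setup}
Let $\cS$ be a class of measurable functions from $\cX$ to $\{-1,1\}$.
For $h\in[0,1]$, let $\cP_h(\cS)$ be the family of laws in (\ref{eq:model}) such that
\[
s\zeta_0\geq h\quad P\text{-a.s. for some }s\in\cS.
\]
The design $P$, the ratio $\theta_0$ and the magnitude of $\zeta_0$ are otherwise arbitrary.
The basic case is the class $\cS_k$ of all sign functions that are constant on each of $k$ known nonempty strata partitioning $\cX$.
We index strata by $c$, write $\int_c$ for the integral over stratum $c$ with respect to $P$, and put $p_c:=\int_c1$.

\subsection{Examples}
\begin{example}[LATE under Weak Monotonicity]\label{ex:late}
Let $Z$ be a binary instrument, $D=D_Z$ a binary treatment and $Y=Y_D\in[0,1]$ an outcome.
Suppose that $Z$ is independent of $(Y_1,Y_0,D_1,D_0)$ given $X$ and that $\rho_0(x):=E[Z|X=x]\in(0,1)$.
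Suppose also that each stratum contains either no defiers or no compliers, and that we do not know which.
Put $\mu_0(z,x):=E[Y|Z=z,X=x]$ and $\pi_0(z,x):=E[D|Z=z,X=x]$.
Then $\theta_0(x)=E[Y_1-Y_0|D_1\neq D_0,X=x]$ is the ratio of $\nu_0=\mu_0(1,\cdot)-\mu_0(0,\cdot)$ to $\zeta_0=\pi_0(1,\cdot)-\pi_0(0,\cdot)$.
Moreover, $R(f)=E[1\{D_1\neq D_0\}(f(X)-\theta_0(X))^2]$ is the squared error accumulated over the individuals who respond to the instrument.
\end{example}

\begin{example}[Data Combination]
In \citet{yamane}, outcomes and treatments are recorded separately under two treatment policies, and $\zeta_0$ is the difference between the two treatment probabilities.
It changes sign whenever the policies favor different subpopulations, and it passes through zero if the policies are continuous and $\cX$ is connected.
\end{example}

\subsection{Overall Selection Procedures}\label{sec:proc}
We describe the procedure for $\cS_k$.
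Fix an odd integer $q\geq1$, put $J:=2q-1$, and define
\[
F_q(u):=\left(\frac{\sin(q\arcsin u)}{u}\right)^2,\qquad
\Phi_q(x):=\frac{\int_0^xF_q(u)du}{\int_0^1F_q(u)du}.
\]
Up to sign, $\sin(q\arcsin u)$ is the $q$th Chebyshev polynomial, so $\Phi_q$ is an odd polynomial of degree $J$.
The function $F_q$ is a form of Fej\'er's kernel, a standard tool for approximating the sign function; see \citet{diakonikolas} for a recent use of the same Chebyshev quotient.
Define coefficients by
\[
\Phi_q(x)=\sum_{j=1}^J\phi_jx^j,\qquad \Phi_q(\sqrt y)^2=\sum_{j=1}^J\phi_j'y^j.
\]
\begin{enumerate}
\item Set aside $\lfloor N/2\rfloor$ observations of $(T,X)$ as a pilot sample, and replace each of their $T$ values by a random sign with mean $T$.
Take from the pilot sample $J$ consecutive blocks whose sizes are independent Poisson variables with mean $N/(8J)$.
If it is too short, return any candidate.
\item For stratum $c$ and block $b$, let $V_{cb}\in\{-1,0,1\}$ be the sign of the sum of the signs in that stratum and block.
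Let $I_{cb}$ indicate that there is at least one such observation.
On stratum $c$, let $W$ equal
\[
W_c=\sum_{j=1}^J\phi_j\prod_{b=1}^jV_{cb}\quad\text{(type I)},\qquad\text{or}\qquad
W_c=V_{c1}\sum_{j=1}^J\phi_j'\prod_{b=2}^jI_{cb}\quad\text{(type II)}.
\]
\item Return a minimizer $\hat f$ over $\cF$ of
\[
\hat G(f):=\hat E_T[W(X)Tf(X)^2]-2\hat E_U[W(X)Uf(X)],
\]
where $\hat E_T$ averages over the remaining observations of $(T,X)$ and $\hat E_U$ averages over those of $(U,X)$.
\end{enumerate}
We call $\hat f$ the \emph{amplified sign selector}.
For $q=1$, both weights reduce to the held-out sign $V_{c1}$.

The procedure does not require $W_c$ to be close to the true sign.
What matters is that $E[W_c]$ has the correct sign, and that the fluctuations of $W_c$ average out across strata.
The criterion then estimates a risk with nonnegative stratum weights, with an accuracy that does not depend on $k$.
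A larger leading constant compensates for strata with small weights.
A larger $q$ raises those weights polynomially in $q$, while the fluctuations grow exponentially in $q$.

\section{Main Theoretical Results}\label{sec:main}
We write $K$ for a large constant that may change from line to line, $x\lesssim y$ for $x\leq Ky$, and $x\asymp y$ for $x\lesssim y\lesssim x$.
Constants in results on $\cP_h$ may depend on $h$.
They do not depend on $N$, $M$, $k$, $q$ or, unless stated, $C$.
We use $\wedge$ and $\vee$ for the minimum and maximum, and define
\[
\cE(C):=\ell+\sqrt{k\ell}+\frac{k}{C\log\{e+k/(C^2\ell)\}}.
\]

\subsection{Unknown Signs on Strata}
\begin{lemma}[Oracle Inequalities]\label{le:oracle}
For every odd $q$ and every $A\geq1$, the following statements hold.

\noindent(a) Let $h\in(0,1]$.
There is a constant $C_0=C_0(h)$ such that, under $\cP_h(\cS_k)$, the type II selector satisfies
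\[
E[L(\hat f)]\leq C_0A\min_{\cF}L+\frac{4k}{AqN}+AK^q\frac{\ell}{N}.
\]
\noindent(b) Under $\cP_0(\cS_k)$, the type I selector satisfies
\[
E[R(\hat f)]\leq A\min_{\cF}R+\frac KA\left(\sqrt{\frac k{qN}}+\frac kN\right)+AK^q\sqrt{\frac\ell N}.
\]
\noindent(c) More generally, let the sign of $\zeta_0$ be arbitrary, and let the observed $U,T\in[-1,1]$ have conditional means $\tilde\nu,\tilde\zeta$ in place of $\nu_0,\zeta_0$.
Put
\[
e_c:=\int_c\big(|\tilde\nu-\nu_0|+|\tilde\zeta-\zeta_0|\big)+\int_c|\zeta_0|-\Big|\int_c\zeta_0\Big|.
\]
Then (b) holds after adding $AK\sum_ce_c+AK^q(\ell\sum_ce_c^2)^{1/2}$ to its right side.
\end{lemma}

The selector does not depend on $A$.
Our first theorem shows that, once $A$ and $q$ are optimized, no estimator can improve on these inequalities.

\begin{theorem}[Minimax Price on Strata]\label{th:strata}
The following statements hold.

\noindent(a) Let $h\in(0,1]$. For all $N$, $k$, $M$ and $C\geq C_0(h)$,
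\[
\Delta_L(\cP_h(\cS_k),C)\asymp1\wedge\frac{\cE(C)}N.
\]
\noindent(b) For all $N\geq k\log(ek)$, all $M$ and all $C\geq1$,
\[
\Delta_R(\cP_0(\cS_k),C)\asymp1\wedge\sqrt{\frac{\cE(C^2)}N}.
\]
Both rates are attained by the amplified sign selector.
The lower bound in (a) holds for every $C\geq1$, even if $|\zeta_0|=1$ and the observations are noiseless.
\end{theorem}

\begin{remark}[Three Regimes]
Suppose that $k\gg\ell$.
For bounded $C$, the complexity $\cE(C)$ has order $k/\log(k/\ell)$.
It then decreases roughly as $1/C$.
From $C=\sqrt{k/\ell}$ onward it has order $\sqrt{k\ell}$, and the proof shows that this is also the complexity when $\theta_0\in\cF$ is guaranteed.
Misspecification of the candidates thus has a polynomial cost, whereas it has none in ordinary regression.
If $k\leq\ell$, not knowing the signs costs only a constant factor.
\end{remark}

\begin{remark}[The Held-Out Sign]
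With $q=1$, a single selector attains the complexity $\ell+\sqrt{k\ell}+k/C$ for all admissible $C$ simultaneously.
Higher degrees are needed only for the logarithmic factor.
\end{remark}

\subsection{Arbitrary Classes of Signs}
We now let $\cS$ be any class, such as halfspaces or functions on the line with a bounded number of sign changes at unknown places.
For measurability, we assume that some countable subclass is sequentially dense in $\cS$ under pointwise convergence.

\begin{theorem}[Characterization by VC Dimension]\label{th:vc}
Let $\cS$ have VC dimension $k\geq1$.

\noindent(a) The lower bounds in Theorem \ref{th:strata} hold with $\cS$ in place of $\cS_k$.
If $k=\infty$, both prices are bounded below by a positive absolute constant for all $N$, $M$ and $C$.

\noindent(b) We have $\Delta_R(\cP_0(\cS),1)\lesssim\sqrt{(\ell+k)/N}$ and $\Delta_L(\cP_h(\cS),3/h)\lesssim\{\ell+k\log(e+N/k)\}/N$.

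\noindent(c) For every $k\leq N$, there are a space $\cX$ and a class of VC dimension $k$ with $\Delta_R(\cP_0(\cS),C)\gtrsim\sqrt{k/N}$ for all $M$ and $C$.
\end{theorem}

Part (b) is the plug-in bound and rests on standard classification theory.
The minimax excess risk for learning the sign over $\cP_0(\cS)$ has order $\sqrt{k/N}$ \citep[see][]{massart}.
For fixed $M$ and $C$ and $N\geq k\log(ek)$, the theorem places the price between $\sqrt{k/(N\log(ek))}$ and $\sqrt{k/N}$ for every class, and both ends are attained.
In this sense, the intermediate problem of learning the sign cannot be bypassed in validation, except for a logarithmic factor.

\subsection{Smooth Denominators}
Smoothness of $\zeta_0$ does not confine its sign to a VC class, and it provides no strata.
Nevertheless, the same method applies.

\begin{assumption}[Smooth Denominator]\label{as:smooth}
$\cX=[0,1]^d$, the law $P$ has an unknown density with values in $[1/2,2]$, and $\zeta_0$ belongs to the unit ball of the $L^2$-Sobolev space $H^\alpha([0,1]^d)$ for some $\alpha>0$.
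\end{assumption}

Let $\cP^\alpha$ be the corresponding family of laws in (\ref{eq:model}).
Neither the density nor $\theta_0$ needs to be smooth.
Constants may now depend on $\alpha$ and $d$.

\begin{theorem}[Minimax Price for Smooth Denominators]\label{th:smooth}
Let $\alpha>d/4$ and let $N$ be sufficiently large.
Uniformly over $C\geq1$ and $\ell\leq N^{d/(2\alpha+d)}$,
\[
\Delta_R(\cP^\alpha,C)\asymp\left(\frac{\sqrt\ell}N\right)^{\frac{2\alpha}{4\alpha+d}}+\left(\frac1{NC^2\Lambda}\right)^{\frac\alpha{2\alpha+d}},\qquad
\Lambda:=\log\left(e+\frac{(NC^2)^{d/(2\alpha+d)}}{C^4\ell}\right).
\]
For bounded $C$, the same holds for every $\alpha>0$, with constants that also depend on the bound.
In particular, for fixed $M$ and $C$, the price has order $(N\log N)^{-\alpha/(2\alpha+d)}$.
\end{theorem}

Even with $C=1$, this last rate is strictly faster than the rate $N^{-\alpha/(2\alpha+d)}$ for estimating $\zeta_0$.
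It coincides with the rate for estimating the $L^1$ norm of a smooth function \citep{han}.
As $C$ grows with $M$ fixed, the price decreases to the rate $N^{-2\alpha/(4\alpha+d)}$ for detecting that $\zeta_0\neq0$ \citep{ingster}.

\section{Applications}\label{sec:app}
\subsection{Local Average Treatment Effect}
Consider Example \ref{ex:late}.
Let $\cF$ and the nuisance estimates $\hat\mu,\hat\pi,\hat\rho$ come from an independent training sample.
As in \citet{shinoda}, we use the doubly robust signal
\[
U=\hat\mu(1,X)-\hat\mu(0,X)+\frac{Z-\hat\rho(X)}{\hat\rho(X)(1-\hat\rho(X))}\{Y-\hat\mu(Z,X)\},
\]
and define $T$ in the same way from $D$ and $\hat\pi$.
Let $\mathbf m$, $\mathbf p$ and $\mathbf r$ be the $L^4(P)$ errors of $\hat\mu$, $\hat\pi$ and $\hat\rho$, maximized over $z\in\{0,1\}$ for the first two.

\begin{assumption}[Regularity for LATE]\label{as:late}
The functions $\hat\mu$ and $\hat\pi$ take values in $[0,1]$.
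For a constant $K_1$, we have $1/K_1\leq\hat\rho\leq1-1/K_1$ and $\max_cp_c\leq K_1/k$.
Moreover, $\ell\leq k$ and $k\log(ek)\leq N$.
\end{assumption}

\begin{corollary}\label{cr:late}
Suppose that Assumption \ref{as:late} holds, and let $C\geq1$.
Split $2N$ observations into two halves, compute $U/(1+K_1)$ on one and $T/(1+K_1)$ on the other, and apply the selector of Theorem \ref{th:strata}(b).
Conditionally on the training sample, and with $K$ depending only on $K_1$,
\[
E[R(\hat f)]\leq C\min_{\cF}R+K\sqrt{\cE(C^2)/N}+KC\,\mathbf r(\mathbf m+\mathbf p).
\]
\end{corollary}

The nuisance errors enter only through their product, and the amplification does not inflate that product.
No lower bound on the strength of the instrument is needed.

\subsection{Jointly Observed Samples}\label{sec:joint}
Observing $(U,T,X)$ jointly does not change the minimax rates.
The upper bounds carry over by splitting the sample.
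For the lower bounds, start from two separate samples.
For each $i\leq N$, take the $i$th observation of one of them, chosen by a fair coin, and set the missing variable to zero.
This gives $N$ iid triples with conditional means $\nu_0/2$ and $\zeta_0/2$, and hence with the same ratio.
Any procedure for joint data therefore yields one for separate data.
All our lower bounds for $R$, and those for $L$ with $h\leq1/2$, follow for joint data.

\section{Discussions}\label{sec:disc}
For practice, the results support weighting the usual criterion by a held-out estimate of the sign, even in strata where that estimate is little better than a coin toss.
The choice $q=1$ needs no tuning and loses at most a logarithmic factor.
Our bound on the fluctuations grows quickly with $q$, so we regard the gain from higher degrees as asymptotic.
We have not studied it numerically.

Several cases are not settled here.
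Theorem \ref{th:strata} treats a fixed $h>0$ and $h=0$, but not the transition between them.
Part (a) requires $C\geq C_0(h)$; Remark \ref{rm:risks} shows that some such restriction is necessary for small $h$, but we do not identify the smallest constant.
Part (b) does not cover $N<k\log(ek)$, and Theorem \ref{th:smooth} does not cover growing $C$ when $\alpha\leq d/4$.
Finally, we assume bounded signals, equal sample sizes and, in Theorem \ref{th:smooth}, known smoothness.

\appendix
\section{Proofs}
We use two standard facts.
First, let $\|\xi\|_{\psi_2}:=\inf\{t>0:E[e^{\xi^2/t^2}]\leq2\}$.
A centered sum of independent variables has squared $\psi_2$ norm at most $K$ times the sum of their squared norms.
The expected maximum absolute value of $M$ variables with norm at most $t$ is at most $Kt\sqrt\ell$ \citep[Chapter 2]{vershynin}.
Second, if $\omega$ is a fair sign and the data have law $Q_\omega$, then any statistic $\xi$ satisfies
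\begin{equation}\label{eq:twopoint}
E[(\xi-\omega)^2]\geq1-\TV(Q_+,Q_-),
\end{equation}
because $(\xi-1)^2+(\xi+1)^2\geq2$.
Estimators may be truncated to $[-1,1]$, so $L$ and $R$ are at most $4$.

\subsection{Proof of the Result in Section \ref{sec:criterion}}
\begin{proof}[Proof of Proposition \ref{pr:weight}]
Let $\cF=\{-1,1\}$, let $\omega$ be a fair sign, and let $P$ be uniform on $n$ points.
Independently at each point, set $(\zeta_0,\theta_0)=(z_1,\omega)$ with probability $r_1=z_2/(z_1+z_2)$, and $(z_2,-\omega)$ with probability $r_2=1-r_1$.
Let $U,T\in\{-1,1\}$, and draw a test point from $P$.
With probability tending to one as $n\to\infty$, the $2N+1$ covariate values are distinct.
On this event, the data are independent of $\omega$, because $r_1z_1=r_2z_2$.
At the test point, $\theta_0$ is then a fair sign given $\zeta_0$ and the data.
The Bayes risk is therefore at least $r_1\chi(z_1)+r_2\chi(z_2)-o(1)$.
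The candidate $\omega$ has expected risk $4r_2\chi(z_2)$, and the claim follows.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:main}}
\begin{lemma}[The Polynomial]\label{le:poly}
The polynomial $\Phi_q$ increases from $0$ to $1$ on $[0,1]$, and for $x\in(0,1]$,
\[
\frac{1-\Phi_q(x)}{\Phi_q(x)}\leq\frac5q\cdot\frac{1-x}x,\qquad\frac{1\wedge qx}6\leq\Phi_q(x)\leq\frac52qx.
\]
Moreover, $\sum_j|\phi_j|$ and $\sum_j|\phi_j'|$ are at most $B:=7\cdot81^q$.
\end{lemma}
\begin{proof}
We have $0\leq F_q(u)\leq q^2\wedge u^{-2}$.
For $u\leq1/q$, we have $q\arcsin u\leq\pi/2$, so $F_q(u)\geq4q^2/\pi^2\geq2q^2/5$.
Hence $\int_0^xF_q\geq(2q/5)(1\wedge qx)$.
Also $\int_x^1F_q\leq(1-x)/x$, and if $x\leq1/q$, then $\int_x^1F_q\leq2q-q^2x-1\leq2q(1-x)$.
Dividing gives the first inequality, which implies the lower bound on $\Phi_q$.
The upper bound follows from $\int_0^xF_q\leq q^2x$ and $\int_0^1F_q\geq2q/5$.
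By the Chebyshev recursion, the absolute coefficients of $\sin(q\arcsin u)$ sum to at most $3^q$.
Thus $\sum|\phi_j|\leq(5/2)9^q$, and $\sum|\phi_j'|\leq(\sum|\phi_j|)^2$.
\end{proof}

\begin{lemma}[A Single Vote]\label{le:vote}
Let $\Sigma$ be the sum of a Poisson$(\lambda)$ number of iid signs with mean $z\in(0,1]$, and let $g:=E[\sgn\Sigma]$.
Then $\Pr(\Sigma\leq0)\leq e^{-\lambda z^2/2}$ and
\[
1\wedge z\sqrt\lambda\wedge z\lambda\lesssim g\leq z\sqrt{2\lambda},\qquad z\,\frac{1-g}g\lesssim\frac1{\sqrt\lambda}+\frac1\lambda.
\]
\end{lemma}
\begin{proof}
The variable $\Sigma$ is the difference of independent Poisson counts with means $\lambda(1\pm z)/2$.
Chernoff's bound gives $\Pr(\Sigma\leq0)\leq a:=\exp\{-\lambda(1-\sqrt{1-z^2})\}$, and $e^{-\lambda z^2}\leq a\leq e^{-\lambda z^2/2}$.
The number $a$ is also the Hellinger affinity between the law of the two counts and the law obtained by exchanging them.
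Since $g$ is at most the total variation distance between these laws, $g\leq\sqrt{1-a^2}\leq z\sqrt{2\lambda}$.

Next, $\Pr(\Sigma=-j)=\{(1-z)/(1+z)\}^j\Pr(\Sigma=j)$ for $j\geq1$.
Hence
\[
g=E[\tanh(|\Sigma|\operatorname{artanh}z)]\geq E[\tanh(z|\Sigma|)]\geq\tfrac34E[1\wedge z|\Sigma|],
\]
with the case $z=1$ understood as a limit.
If $\lambda\leq1$, then $\Pr(|\Sigma|\geq1)\geq\lambda/e$.
If $\lambda>1$, then $E[\Sigma^2]=\lambda+\lambda^2z^2$ and $E[\Sigma^4]\leq8(\lambda^4z^4+\lambda+3\lambda^2)\leq32E[\Sigma^2]^2$.
The Paley--Zygmund inequality then gives $\Pr(\Sigma^2\geq\lambda/2)\geq1/128$.
This proves the lower bound on $g$.
Finally, $1-g\leq2e^{-\lambda z^2/2}$, so $z(1-g)/g\lesssim e^{-\lambda z^2/2}(z+\lambda^{-1/2}+\lambda^{-1})$, and $ze^{-\lambda z^2/2}\leq\lambda^{-1/2}$.
\end{proof}

\begin{lemma}[Amplified Signs]\label{le:weight}
Construct $W$ as in Section \ref{sec:proc} from $J$ independent blocks, each containing a Poisson$(\lambda)$ number of iid signs with mean $z$.
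Let $s\in\{-1,1\}$ satisfy $sz=|z|$, and put $w:=sE[W]$.

\noindent(a) For both types, $0\leq w\leq1$, $|W|\leq B$, $\Pr(W\neq0)\leq J\lambda$, $\Pr(W\neq s)\leq Je^{-\lambda z^2/2}$, and $\|z(W-s)\|_{\psi_2}\leq2B\sqrt{2J/\lambda}$.

\noindent(b) For type I, $w\leq4q|z|\sqrt\lambda$, and $|z|(1-Aw)_+\lesssim(Aq)^{-1}(\lambda^{-1/2}+\lambda^{-1})$ for every $A\geq1$.

\noindent(c) For type II, $w\gtrsim|z|(1\wedge q^2\lambda)$.
\end{lemma}
\begin{proof}
The case $z=0$ is immediate, and by symmetry we may take $z>0$.
Let $g$ be as in Lemma \ref{le:vote}, and let $y:=1-e^{-\lambda}\geq g$ be the probability that a block is nonempty.
By independence, $w=\Phi_q(g)$ for type I and $w=(g/y)\Phi_q(\sqrt y)^2$ for type II.

\textbf{(a)} We have $W=0$ if all blocks are empty, and $W=1$ if all votes equal $1$.
Together with Lemmas \ref{le:poly} and \ref{le:vote}, this gives the first four claims.
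For the last, put $v=\lambda z^2/2$.
By convexity,
\[
E[\exp(vJ^{-1}1\{W\neq1\})]\leq1+Je^{-v}(e^{v/J}-1)\leq2,
\]
and $|W-1|\leq2B\,1\{W\neq1\}$.

\textbf{(b)} The bound on $w$ follows from the upper bounds on $\Phi_q$ and $g$.
The same two lemmas give $z(1-w)\leq Kq^{-1}(\lambda^{-1/2}+\lambda^{-1})w$.
If $Aw<1$, use $1-Aw\leq1-w$ and $w<1/A$.

\textbf{(c)} We have $g\gtrsim z(1\wedge\lambda)\geq zy$, $\Phi_q(\sqrt y)^2\geq(1\wedge q^2y)/36$, and $y\geq(1\wedge\lambda)/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:oracle}]
Extend the pilot sample to an infinite iid sequence.
The procedure changes only if a Poisson$(N/8)$ variable exceeds $N/2$, which has probability at most $e^{-N/4}$.
The resulting change in risk is at most $4e^{-N/4}\lesssim1/N$ and is absorbed in the remainder.
Discard strata with $p_c=0$.
By Poisson splitting, the $W_c$ are independent.
Lemma \ref{le:weight} applies to $W_c$ with $\lambda_c=Np_c/(8J)$ and with $z_c$ equal to the mean of $T$ in stratum $c$.
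It defines $s_c$ and $w_c$.
Put
\[
R_c(f):=\int_c|\zeta_0|(f-\theta_0)^2,\qquad\tilde R(f):=\sum_cw_cR_c(f)\leq R(f)\leq L(f).
\]

\textbf{(a)} Here $s_c\zeta_0\geq h$ on stratum $c$, so $|z_c|\geq h$.
Let $f_*$ minimize $L$ over $\cF$, and fix $f\in\cF$.
Write
\[
\Gamma_f:=\hat G(f_*)-\hat G(f),\qquad d_c:=s_c\{R_c(f_*)-R_c(f)\},\qquad v_c:=R_c(f_*)+R_c(f)\leq8p_c.
\]
Let $\tau:=aN/(BJ)^2$, where $a=a(h)>0$ is small, and put $\beta:=24\tau/(hN)$.
Given the pilot sample, $\Gamma_f$ is a sum of two independent averages, over $N$ and at least $N/2$ terms, and it has mean $\sum_cW_cd_c$.
Each summand is bounded by $4B$ and has second moment at most $4\sum_cW_c^2\int_c(f-f_*)^2\leq(8/h)\sum_cW_c^2v_c$.
Since $e^x\leq1+x+x^2$ for $x\leq1$,
\begin{equation}\label{eq:mgf}
E[e^{\tau\Gamma_f}|W]\leq\exp\Big\{\tau\sum_c(W_cd_c+\beta W_c^2v_c)\Big\}.
\end{equation}
We now integrate over $W$.
The variable $\xi_c:=\tau(W_c-s_c)d_c+\tau\beta(W_c^2-1)v_c$ vanishes when $W_c=s_c$.
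For small $a$,
\[
|\xi_c|\leq u_c:=3B\tau v_c\leq\frac{192a\lambda_c}{BJ}\leq\frac{h^2\lambda_c}4.
\]
By Lemma \ref{le:weight}(a),
\[
\log E[e^{\xi_c}]-E[\xi_c]\leq u_c^2e^{u_c}Je^{-h^2\lambda_c/2}\leq576a\tau v_c\lambda_ce^{-h^2\lambda_c/4}\leq Ka\tau v_c(1\wedge\lambda_c),
\]
and $\beta E[W_c^2]\leq\beta B^2J(1\wedge\lambda_c)\leq Ka(1\wedge\lambda_c)$, where $K$ does not depend on $a$.
Lemma \ref{le:weight}(c) gives $1\wedge\lambda_c\leq Kw_c$.
For sufficiently small $a$, independence therefore yields
\[
\log E[e^{\tau\Gamma_f}]\leq\tau\sum_cw_c(s_cd_c+v_c/2)=\tfrac\tau2\{3\tilde R(f_*)-\tilde R(f)\}.
\]
Since $\Gamma_{\hat f}\geq0$,
\[
E\big[e^{\tau\{\tilde R(\hat f)-3\tilde R(f_*)\}/2}\big]\leq\sum_{f\in\cF}E\big[e^{\tau\Gamma_f+\tau\{\tilde R(f)-3\tilde R(f_*)\}/2}\big]\leq M.
\]
Jensen's inequality gives $E[\tilde R(\hat f)]\leq3L(f_*)+2\ell/\tau$.
On strata with $qNp_c\geq1/A$, Lemma \ref{le:weight}(c) gives $w_c\geq1/(KA)$.
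The other strata have total probability at most $k/(AqN)$.
Hence $L(f)\leq KA\tilde R(f)+4k/(AqN)$ for all $f\in\cF$.
As $(BJ)^2\leq K^q$, part (a) follows.

\textbf{(b), (c)} It suffices to prove (c), since $e_c=0$ in (b).
The definition of $e_c$ implies
\[
\int_c(|\zeta_0|-s_c\zeta_0)\leq2e_c,\qquad\int_c|\zeta_0|\leq p_c|z_c|+e_c.
\]
Let $G_c(f):=\int_c(\tilde\zeta f^2-2\tilde\nu f)$.
Since $|f^2-2f\theta_0|\leq3$,
\[
|s_cG_c(f)-R_c(f)+R_c(0)|\leq8e_c,\qquad|G_c(f)|\leq3p_c|z_c|+5e_c.
\]
We have $E[\hat G(f)|W]=\sum_cW_cG_c(f)$, so $|E[\hat G(f)]-\tilde R(f)+\tilde R(0)|\leq8\sum_ce_c$.
By Hoeffding's inequality, $\hat G(f)-E[\hat G(f)|W]$ has $\psi_2$ norm at most $KB/\sqrt N$.
By Lemma \ref{le:weight}(a),
\[
\sum_c\|(W_c-s_c)G_c(f)\|_{\psi_2}^2\lesssim B^2\sum_c\Big(\frac{p_c^2J}{\lambda_c}+e_c^2\Big)=B^2\Big(\frac{8J^2}N+\sum_ce_c^2\Big).
\]
The maximal inequality and the definition of $\hat f$ now give
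\[
E[\tilde R(\hat f)]\leq\min_\cF R+16\sum_ce_c+K^q\Big\{\ell\Big(\frac1N+\sum_ce_c^2\Big)\Big\}^{1/2}.
\]
Finally, $R_c(f)\leq4p_c|z_c|+4e_c$.
Lemma \ref{le:weight}(b) and $\sum_c\sqrt{p_c}\leq\sqrt k$ yield
\[
R(f)-A\tilde R(f)\leq4\sum_c\{p_c|z_c|(1-Aw_c)_++e_c\}\leq\frac KA\left(\sqrt{\frac k{qN}}+\frac kN\right)+4\sum_ce_c.
\]
Combining the last two displays completes the proof.
\end{proof}

\begin{lemma}[Choice of the Degree]\label{le:tune}
Fix $K_0\geq2$.
For every $C\geq1$, there are $A\in[1,C]$ and an odd $q$ with $K_0^{q-1}\leq1\vee\sqrt{k/\ell}$ such that
\[
\frac k{Aq}+AK_0^q\ell\lesssim\cE(C).
\]
If $k\geq\ell$, then also $k/(Aq)\asymp\cE(C)$.
The constants depend only on $K_0$.
\end{lemma}
\begin{proof}
Put $x:=k/(C^2\ell)$.
If $x\leq1$, take $q=1$ and $A=1\vee\sqrt{k/\ell}$, and note that $\cE(C)\asymp\ell+\sqrt{k\ell}$.
If $x>1$, take $A=C$ and the largest odd $q$ with $K_0^{q-1}\leq\sqrt x$.
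Then $q\asymp\log(e+x)$, $AK_0^q\ell\leq K_0\sqrt{k\ell}$, and $k/(Aq)=\sqrt{k\ell x}/q\gtrsim\sqrt{k\ell}$.
\end{proof}

For the lower bounds, we construct a ratio that agrees with one candidate except on a few cells.
Those cells contribute little to the risk, but they cancel the evidence supplied by all the others.

\begin{lemma}[A Cancelling Prior]\label{le:prior}
Let $\gamma\in\{1/2,1\}$, let $D\geq2$ be an integer, and let $0<\epsilon\leq1/5$.
There is a law $\Pi_1$ for $(t,\vartheta)\in[0,D^{2\gamma}]\times\{-1,1\}$ such that $\Pr(t=0)\geq1/2$, $\Pr(t=\epsilon)=1/4$, $\vartheta=1$ when $t\leq\epsilon$, and
\[
E[t1\{t\neq\epsilon\}]\leq5\epsilon^2,\qquad E[t^2]\leq5\epsilon^2,\qquad E[\vartheta t^{2+i/\gamma}]=0\quad(i=0,\ldots,D).
\]
\end{lemma}
\begin{proof}
Take the $D+1$ nodes $\mathcal N=\{1,4,\ldots,D^2\}\cup\{2\}$ and the point $x_0=\epsilon^{1/\gamma}$.
The Lagrange weights $\beta_x=\prod_{x'\in\mathcal N\setminus\{x\}}(x'-x_0)/(x'-x)$ satisfy $\sum_x\beta_xx^i=x_0^i$ for $i\leq D$.
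For $1\leq j\leq D$,
\[
|\beta_{j^2}|\leq\frac2{|j^2-2|}\prod_{i\leq D,\,i\neq j}\frac{i^2}{|i^2-j^2|}=\frac2{|j^2-2|}\cdot\frac{2(D!)^2}{(D-j)!(D+j)!}\leq\frac4{|j^2-2|}.
\]
Since $j^2-2\geq j(j-1)$ for $j\geq2$, these bounds sum to at most $8$.
As $\sum_x\beta_x=1$, it follows that $\sum_x|\beta_x|\leq17$.
Put mass $1/4$ at $(\epsilon,1)$, mass $\epsilon^2|\beta_x|/(4x^{2\gamma})$ at $(x^\gamma,-\sgn\beta_x)$ for each $x\in\mathcal N$, and the remaining mass at $(0,1)$.
Then $E[\vartheta t^{2+i/\gamma}]=(\epsilon^2/4)(x_0^i-\sum_x\beta_xx^i)=0$.
The other claims follow from $x\geq1$ and $\sum_x|\beta_x|\leq17$.
\end{proof}

Let $\Pi_0$ be the law with $\vartheta=1$, $\Pr(t=1)=1/4$ and $\Pr(t=0)=3/4$.
Consider $n$ disjoint cells, divided into $m:=n\wedge\lfloor\log_2M\rfloor$ groups of at most $2n/m$ cells each.
Give each group an independent fair sign, and let $\omega_c$ be the sign of the group containing cell $c$.
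Let $f_\omega$ equal $\omega_c$ on cell $c$ and zero outside the cells.
The $2^m$ functions $f_\omega$ form $\cF$.
Independently for each cell, draw a fair sign $\sigma_c$ and an independent pair $(t_c,\vartheta_c)$ from $\Pi_0$ or $\Pi_1$.
Set $\theta_0=\omega_c\vartheta_c$ on cell $c$.
For $\kappa>0$, we use two constructions.
\begin{enumerate}
\item[I.] ($\gamma=1/2$.)
The law $P$ gives each cell mass $1/n$.
Functions $0\leq\psi_c\leq1$ are supported on the cells and satisfy $\int\psi_cdP=\bar\psi/n$.
Set $\zeta_0=\eta\sum_c\sigma_ct_c\psi_c$ with $\eta^2=\kappa n/(8N)$, and let $U,T\in\{-1,1\}$.
We require $\eta t_c\leq1$.
Put $\cL:=R$ and $u:=\eta\bar\psi/n$.
\item[II.] ($\gamma=1$.)
The cells are points $x_1,\ldots,x_n$, and $x_0$ is a further point.
Put $u:=\kappa/(8N)$ and $\mu:=\delta_{x_0}+u\sum_ct_c\delta_{x_c}$, and let $P=\mu/\mu(\cX)$.
Set $(T,U)=(\sigma_c,\sigma_c\omega_c\vartheta_c)$ at $x_c$ and $(T,U)=(1,0)$ at $x_0$.
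Put $\cL:=\mu(\cX)L$.
\end{enumerate}

\begin{lemma}[Bayes Regret]\label{le:bayes}
Let $a>0$ be at most a sufficiently small absolute constant.
In either construction, use one of the following choices:
\begin{enumerate}
\item[(i)] $\Pi_0$, with $\epsilon=1$ and $\kappa=a\sqrt{m/n}$;
\item[(ii)] $\Pi_1$, with $\epsilon=1/(640C)$, $D=2\vee\lceil\log\{n/(mC^{2/\gamma})\}\rceil$ and $\kappa=a/D$.
\end{enumerate}
Then every estimator satisfies $E[\cL(\hat f)-C\cL(f_\omega)]\geq nu\epsilon/32$, where the expectation includes the prior.
\end{lemma}
\begin{proof}
In both constructions, there are fixed probability measures $P_c$ on the cells such that
\[
\cL(f)\geq u\sum_ct_c\int(f-\omega_c\vartheta_c)^2dP_c,
\]
with equality for $f\in\cF$.
Thus $CE[\cL(f_\omega)]$ is zero under (i), and at most $20Cnu\epsilon^2=nu\epsilon/32$ under (ii).
Fix a cell $c$, and condition on $t_c=\epsilon$ and on the signs of the other groups.
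We will show that the laws of the data under $\omega_c=\pm1$ are within $3/4$ in total variation.
Then (\ref{eq:twopoint}) gives $E[\cL(\hat f)]\geq nu\epsilon/16$, which proves the lemma.

\noindent\textbf{Poissonization.}
Replace each sample by a Poisson process whose covariate intensity is $8NP$ in construction I and $8N\mu$ in construction II.
Each process has fewer than $N$ points with probability at most $e^{-8N}(8e)^N\leq1/100$.
Otherwise a random subsample reproduces the original sample.
It therefore suffices to bound the total variation distance by $1/2$ for the Poisson data.
These data are independent across cells, and only the cells in the group of $c$ depend on $\omega_c$.

\noindent\textbf{One cell.}
Let $Q_\pm$ be the two laws of the data in one such cell, and put $b_j:=E[\vartheta t^j]$.
In construction I, take as reference the law $Q_0$ under which all $U$ and $T$ are fair signs.
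Given the latent variables, the likelihood ratio is $\prod(1+\zeta_0(X_i)T_i)\prod(1+\nu_0(X_i)U_i)$, with products over the respective samples.
The $Q_0$-inner product of two such ratios is
\[
\exp\{\kappa'\sigma\sigma'tt'(1+\omega\omega'\vartheta\vartheta')\},\qquad\kappa':=8N\eta^2\int\psi^2dP\leq\kappa,
\]
where $\psi$ is the function attached to the cell.
Averaging over independent copies of $(\sigma,t,\vartheta)$ gives
\begin{equation}\label{eq:l2}
\int\Big(\frac{dQ_+}{dQ_0}-\frac{dQ_-}{dQ_0}\Big)^2dQ_0=2E\big[\vartheta\vartheta'(e^{2\kappa'\sigma\sigma'tt'}-1)\big]\leq2\sum_{j\geq2,\ j\text{ even}}\frac{(2\kappa)^j}{j!}b_j^2.
\end{equation}
For cells other than $c$, the atom at $t=0$ gives $dQ_\pm/dQ_0\geq1/2$.
Hence (\ref{eq:l2}) also bounds the squared Hellinger distance $\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$.

In construction II, $Q_+$ and $Q_-$ differ only when both samples visit the cell, in which case the data reveal $\omega\vartheta$.
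Summing over the two counts and expanding the exponential gives
\begin{equation}\label{eq:tv}
\TV(Q_+,Q_-)=\sum_{i,i'\geq1}\frac{|E[\vartheta e^{-2\kappa t}(\kappa t)^{i+i'}]|}{i!\,i'!}\leq\sum_{j\geq2}\frac{(4\kappa)^j}{j!}|b_j|.
\end{equation}

\noindent\textbf{The group.}
For cell $c$ itself, $b_j=\epsilon^j\leq1$.
Since $\kappa\leq a$, (\ref{eq:l2}) and (\ref{eq:tv}) show that its total variation distance is at most $1/4$ for small $a$.
Squared Hellinger distance and total variation are subadditive over products, and total variation is at most Hellinger distance.
It remains to show that, for the other cells, the right sides of (\ref{eq:l2}) and (\ref{eq:tv}) are at most $m/(32n)$.

Under (i), they are at most $K\kappa^2=Ka^2m/n$.
Under (ii), $|b_j|\leq5\epsilon^2D^{2\gamma j}$ for $j\geq2$, and the terms with $j\leq D/\gamma$ vanish by Lemma \ref{le:prior}.
Using $j!\geq(j/e)^j$, the two right sides are at most
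\[
50\epsilon^4\sum_{j>2D}(e\kappa D)^j\qquad\text{and}\qquad5\epsilon^2\sum_{j>D}(4e\kappa D)^j,
\]
respectively.
For $a\leq1/30$, each is at most $50\epsilon^{2/\gamma}e^{-D}\leq m/(32n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:strata}]
\textbf{Upper bounds.}
For (a), combine Lemma \ref{le:oracle}(a) with Lemma \ref{le:tune} at $C/C_0$, and use $\cE(C/C_0)\leq C_0\cE(C)$.
For (b), apply Lemma \ref{le:tune} at $C^2$ with $K_0=K^2$, and use the square root of the resulting $A$ in Lemma \ref{le:oracle}(b).
Since $q\lesssim\log(ek)\leq N/k$, we have $k/N\lesssim\sqrt{k/(qN)}$.

\noindent\textbf{The term $\ell$.}
Fix any admissible sign function $s$ and any $m'=\lfloor\log_2M\rfloor$ points.
Let $\theta_0$ take independent fair signs at these points and be zero elsewhere, and let $\cF$ contain all these functions.
For (a), give each point mass $(1/m')\wedge1/(2N)$, put the remaining mass on a further point, and set $T=s$ and $U=s\theta_0$.
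Each of the $m'$ points is missed by the $U$ sample with probability at least $1/2$.
For (b), give the points equal mass, let $U,T\in\{-1,1\}$, and set $\zeta_0=\eta s$ with $\eta=(1\wedge\sqrt{m'/N})/4$.
Changing one sign of $\theta_0$ gives a Kullback--Leibler divergence of at most $3N\eta^2/m'\leq3/16$.
In both cases the total variation distance is at most $1/2$.
Summing (\ref{eq:twopoint}) over the points gives the lower bounds $1\wedge(\ell/N)$ and $1\wedge\sqrt{\ell/N}$, up to constants.
These suffice if $k=1$ or $k\leq\ell$.

\noindent\textbf{The other terms.}
Let $k\geq2$ and $k>\ell$, and choose one point in each stratum.
For (a), use construction II with $n=k-1$.
For (b), use construction I with $n=k$, taking the points as cells and their indicators as $\psi_c$.
The requirement $\eta t_c\leq1$ holds for small $a$, because $D\lesssim\log(ek)\leq N/k$.
In both cases $m\asymp\ell$.
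Choices (i) and (ii) in Lemma \ref{le:bayes} give, respectively,
\[
nu\epsilon\asymp\left(\frac{\sqrt{k\ell}}N\right)^\gamma,\qquad
nu\epsilon\asymp\left(\frac k{NC^{1/\gamma}\log\{e+k/(C^{2/\gamma}\ell)\}}\right)^\gamma.
\]
This proves (b).
For (a), if the worst-case regret of an estimator under $L$ is $\Delta$, its Bayes regret under $\cL$ is at most $\Delta E[\mu(\cX)]$.
Since $E[\mu(\cX)]\leq1+nu\epsilon$, we obtain $\Delta\gtrsim1\wedge nu\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vc}]
\textbf{(a)} The preceding lower bounds use only one member of $\cS$ and $k$ points on which $\cS$ realizes every sign pattern.
If $k=\infty$, use construction II with choice (i) and let $n\to\infty$.
There $|\zeta_0|=1$, so $L=R$.

\textbf{(b)} We may assume that $N\geq2$.
Let $\hat s$ minimize the empirical classification error over $\cS$ for the randomized signs in the pilot sample, and put $e:=\int(|\zeta_0|-\hat s\zeta_0)dP$.
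The class $\cS$ contains a Bayes classifier, and $e$ is twice the excess classification risk of $\hat s$.
For empirical risk minimization over a class of VC dimension $k$ that contains a Bayes classifier, $E[e]\lesssim\sqrt{k/N}$.
Under the margin condition $|\zeta_0|\geq h$, also $E[e]\lesssim(k/N)\log(e+N/k)$ \citep{massart}.

Use $W=\hat s$ in $\hat G$.
By (\ref{eq:identity}), the conditional mean of $\hat G(f)$ is within $3e$ of $R(f)-R(0)$.
Hoeffding's inequality and the maximal inequality give the first claim.
For the second, let $f_*$ minimize $L$ over $\cF$.
The calculation leading to (\ref{eq:mgf}), with $\tau=hN/48$, gives
\[
\log E[e^{\tau\Gamma_f}|\hat s]\leq\tfrac\tau2\{3R(f_*)-R(f)+12e\}.
\]
As before, $E[R(\hat f)|\hat s]\leq3R(f_*)+12e+2\ell/\tau$.
The claim follows from $hL\leq R\leq L$.

\textbf{(c)} Let $P$ be uniform on $\{-1,1\}^{\mathbb N}$, and let $\cS$ consist of the first $2^k$ coordinate functions.
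This class has VC dimension $k$.
Take $\cF=\{-1,1\}$, $\theta_0=\omega\in\cF$, $U,T\in\{-1,1\}$, and $\zeta_0=\eta s$, where $s$ is uniform on $\cS$ and $\eta^2=k\log2/(32N)$.
The coordinates are orthonormal.
For either $\omega$, the $\chi^2$ divergence of the mixture from the law with $\zeta_0=0$ is therefore
\[
2^{-k}\{(1+\eta^2)^{2N}-1\}\leq2^{-k}(2^{k/16}-1)\leq1/16.
\]
The two mixtures are within $1/4$ in total variation, and (\ref{eq:twopoint}) gives a risk of at least $3\eta/4$.
The best candidate has risk zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
Put $k_1:=(N^2/\ell)^{d/(4\alpha+d)}$ and $k_2:=(NC^2\Lambda)^{d/(2\alpha+d)}$.
Let $k$ be $k_1\wedge k_2$, rounded up to the $d$th power of an integer.
The claimed rate has order $k^{-\alpha/d}$.
The assumptions imply $\ell\leq N^{d/(2\alpha+d)}\leq k\leq N^{1-a_1}$ for some $a_1>0$.
The second and third terms of $\cE(C^2)/N$ increase with $k$.
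They have order $k^{-2\alpha/d}$ at $k_1$ and $k_2$, respectively, because $\log\{e+k_2/(C^4\ell)\}\asymp\Lambda$.
Hence
\begin{equation}\label{eq:balance}
\sqrt{\cE(C^2)/N}\asymp k^{-\alpha/d}.
\end{equation}
Partition $[0,1]^d$ into $k$ equal cubes.

\noindent\textbf{Local polynomial votes.}
On each cube, let $p(x)$ be the vector of the $m_0$ monomials of degree less than $\lceil\alpha\rceil$, in coordinates rescaled to the unit cube.
Let $\bar\zeta$ be the $L^2(P)$ projection of $\zeta_0$ on these piecewise polynomials, and put $\delta:=\zeta_0-\bar\zeta$.
The Bramble--Hilbert lemma, which also holds for fractional $\alpha$ \citep{dupont}, gives $\|\delta\|_{L^2(P)}\lesssim k^{-\alpha/d}$.

Given a tuple of $m_0$ observations of $(T,X)$ in cube $c$, let $\mathbf B$ be the matrix with rows $p(X_i)'$ and $\mathbf T$ the vector of the $T_i$.
For $x$ in the cube, define
\[
Y(x):=a_2\det(\mathbf B)\,p(x)'\operatorname{adj}(\mathbf B)\mathbf T,
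\]
where the constant $a_2>0$ ensures that $|Y|\leq1$.
This determinant weighting is the device behind volume sampling \citep{derezinski}.
Let $Q_c$ be the conditional mean of $p(X)p(X)'$ in the cube.
If the pairs of rows $(v_i',w_i')$ of two $m_0\times m_0$ matrices are iid, expanding the determinants shows that the product of the determinants has mean $m_0!\det E[vw']$.
This identity and Cramer's rule give
\[
E[Y(x)]=a_2m_0!\det(Q_c)\,\bar\zeta(x).
\]
The unknown factor in front of $\bar\zeta(x)$ lies between two positive constants, by the bounds on the density.
Attach to each tuple an independent variable $\upsilon$, uniform on $[-1,1]$.
Then $\sgn(Y(x)-\upsilon)$ is a random sign with mean $E[Y(x)]$.

In each cube, form $J$ blocks of disjoint tuples from the pilot sample.
The numbers of tuples are independent Poisson variables with mean $\lambda:=N/(32m_0kJ)$.
For every $x$, construct the type I weight $W(x)$ from their signs, and minimize $\hat G$.
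By Chernoff's bound, the pilot sample is too short in some cube with probability at most $2ke^{-N/(Kk)}$, which is negligible.
We may therefore assume an infinite iid supply of observations in each cube, so that $W$ is independent across cubes.
We will take $q\lesssim\log N$, and hence $\lambda\geq1$.

\noindent\textbf{Upper bound.}
Lemma \ref{le:weight} applies at each $x$, with $s(x)$ the sign of $\bar\zeta(x)$.
With $r:=\sqrt{k/(qN)}$, it gives
\[
w\lesssim|\bar\zeta|/r,\qquad|\bar\zeta|(1-Aw)_+\lesssim r/A,\qquad\|\bar\zeta(x)(W(x)-s(x))\|_{\psi_2}\lesssim B\sqrt{J/\lambda}.
\]
Put $\tilde R(f):=\int w|\zeta_0|(f-\theta_0)^2dP\leq R(f)$.
Where $s\zeta_0<0$, both $|\zeta_0|$ and $|\bar\zeta|$ are at most $|\delta|$.
By (\ref{eq:identity}),
\[
|E[\hat G(f)]-\tilde R(f)+\tilde R(0)|\leq6\int_{s\zeta_0<0}w|\zeta_0|dP\lesssim k^{-2\alpha/d}/r.
\]
Also,
\[
R(f)-A\tilde R(f)\leq4\int|\zeta_0|(1-Aw)_+dP\lesssim r/A+k^{-\alpha/d}.
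\]
By Minkowski's inequality and $p_c\leq2/k$,
\[
\sum_c\Big\|\int_c(W-s)\zeta_0(f^2-2f\theta_0)\Big\|_{\psi_2}^2\lesssim B^2\sum_c\Big\{\frac{p_c^2J}\lambda+\Big(\int_c|\delta|\Big)^2\Big\}\lesssim B^2\Big(\frac{J^2}N+k^{-1-2\alpha/d}\Big)\leq\frac{K^q}N.
\]
Hoeffding's inequality and the maximal inequality, used as in the proof of Lemma \ref{le:oracle}(c), yield
\[
E[R(\hat f)]-A\min_\cF R\lesssim\frac rA+k^{-\alpha/d}+\frac Ark^{-2\alpha/d}+AK^q\sqrt{\frac\ell N}.
\]
Choose $A^2$ and $q$ by Lemma \ref{le:tune} at $C^2$, with $K_0=K^2$.
Since $k\geq\ell$, that lemma and (\ref{eq:balance}) give $r/A\asymp k^{-\alpha/d}$.
All four terms are then at most of order $k^{-\alpha/d}$.

\noindent\textbf{Lower bound.}
Use construction I with uniform $P$ and the $n=k$ cubes as cells.
Let $\psi_c$ be rescaled copies of a fixed nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\leq\psi\leq1$.
Use choice (i) of Lemma \ref{le:bayes} if $k\leq C^4\ell$, and choice (ii) otherwise.
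As in the proof of Theorem \ref{th:strata}, and by (\ref{eq:balance}), both $\eta\epsilon$ and the lower bound on the Bayes regret have order $\sqrt a\,k^{-\alpha/d}$.
Moreover,
\[
\|\zeta_0\|_{H^\alpha}^2\lesssim k^{2\alpha/d-1}\eta^2\sum_ct_c^2.
\]
For integer $\alpha$ this follows from the disjoint supports, and for other $\alpha$ from the interpolation inequality.
For a small constant $a$, the law therefore belongs to $\cP^\alpha$ on the event $\sum_ct_c^2\leq10k\epsilon^2$.
Under (i), this event always holds.
Under (ii), we have $t_c^2\leq D^2$, $E[t_c^2]\leq5\epsilon^2$, $D\lesssim\log k$ and $k\epsilon^2\gtrsim\sqrt k$.
By Chernoff's bound, the event fails with probability at most $\exp\{-5k\epsilon^2/(3D^2)\}=o(k^{-\alpha/d})$.
The regret on its complement is at most $4$, and the lower bound follows.
\end{proof}

\subsection{Proof of the Result in Section \ref{sec:app}}
\begin{proof}[Proof of Corollary \ref{cr:late}]
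Both signals are bounded by $1+K_1$.
Dividing them by this constant leaves $\theta_0$ unchanged and rescales $R$ by the same constant.
Before rescaling,
\[
E[U|X]-\nu_0=(\hat\rho-\rho_0)\left\{\frac{\hat\mu(1,\cdot)-\mu_0(1,\cdot)}{\hat\rho}+\frac{\hat\mu(0,\cdot)-\mu_0(0,\cdot)}{1-\hat\rho}\right\},
\]
and the same formula holds for $T$ with $\pi$ in place of $\mu$.
The two biases thus have $L^2(P)$ norm at most $K\mathbf r(\mathbf m+\mathbf p)$.
The sign of $\zeta_0$ is constant on strata and $p_c\leq K_1/k$, so the Cauchy--Schwarz inequality gives
\[
\sum_ce_c\lesssim\mathbf r(\mathbf m+\mathbf p),\qquad\sum_ce_c^2\lesssim\mathbf r^2(\mathbf m+\mathbf p)^2/k.
\]
The degree chosen in Lemma \ref{le:tune} satisfies $K^q\lesssim\sqrt{k/\ell}$.
Both additional terms in Lemma \ref{le:oracle}(c) are therefore at most $KC\,\mathbf r(\mathbf m+\mathbf p)$.
\end{proof}

\end{document}
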